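# On repulsion and slow convergence of projected Newton-type methods near critical solutions of constrained equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov and Solodov gave conditions under which Newton-type methods that keep the constraints in their subproblems converge with ratio 1/2 to a singular solution, along a feasible null direction of 2-regularity. For polyhedral constraints, we determine how much of this survives when an unconstrained step is followed by a projection. We exhibit quadratic systems on the orthant in $\mathbb R^3$ that satisfy their assumptions, but for which the projected Newton method diverges from every feasible point off one ray. We also give a geometric condition that is necessary and sufficient for attraction with ratio 1/2 to hold for all 2-regular mappings with a given null space. For the projected Levenberg–Marquardt method with parameter $\theta\|\Phi(u)\|^\tau$, the role of the exponent is reversed. For every $\theta>0$ and $\tau\ge2$, the range covered by their theory, one of our systems has its unique solution unreachable as a limit from any other feasible point. For $0<\tau<2$, under a second-order condition that isolates the solution, the method converges from a full feasible neighborhood with error $O(k^{-\beta})$. Here $\beta=(1+\tau)/(2-\tau)$ if $\tau\ge1/2$, and $\beta=1/(2-2\tau)$ otherwise. The same systems attain this rate, so no fixed pair $(\theta,\tau)$ guarantees linear convergence.

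**Keywords** constrained equations · critical solutions · 2-regularity · projected Newton method · projected Levenberg–Marquardt method · lower bounds

**Mathematics Subject Classification** 47J05 · 65H10 · 65K15

## 1 Introduction

Griewank [8] showed that Newton's method converges to certain singular solutions from starlike domains. This was extended in [11] to perturbed Newton methods, including the Levenberg–Marquardt (LM) method.

For constrained equations there are two standard ways to keep the iterates feasible. *Constrained* methods put the constraints into the subproblem. *Projected* methods take the unconstrained step and project the result, which is much cheaper for simple sets. When the null direction of 2-regularity points into the interior of the feasible set, both kinds are attracted to the solution [7]. For directions on the boundary, Izmailov and Solodov [12] proved attraction for constrained methods under additional assumptions. They also observed that their perturbation estimates fail for the projected Newton method [12, Example 3.3]. That example leaves open what happens to the iterates.

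The projected LM method is known to converge quadratically or linearly under various Lipschitzian error bounds [13, 4, 3]. These bounds fail at the solutions considered here. Hölderian error bounds are treated in [1], for unconstrained equations. It is also classical in optimization that projecting a Newton step can destroy descent [5]. Near a nonsingular solution of an equation, however, projection is harmless because it is nonexpansive.

We show that the results of [12] do not extend to projected methods, and we find what replaces them. For the projected Newton method, and for the projected LM method with $\tau\ge2$, Theorem 3.2 characterizes the polyhedral geometries in which attraction always holds. Under the polyhedral assumptions of [12], the projected LM method with parameter $\theta\|\Phi(u)\|^\tau$ behaves as follows.

| Exponent | What always holds locally | What can happen |
|---|---|---|
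| $\tau>2$ | no guarantee | no sequence from another feasible point converges to the solution |
| $\tau=2$ | linear convergence if $\theta$ exceeds a problem-dependent threshold | the same failure, for any prescribed $\theta$ |
| $1/2\le\tau<2$ | error $O(k^{-(1+\tau)/(2-\tau)})$ | error of exactly this order |
| $0<\tau\le1/2$ | error $O(k^{-1/(2-2\tau)})$ | error of exactly this order |

In particular, the common choice $\tau=2$ [14] can fail altogether, and the common choice $\tau=1$ [6] has worst-case error of order $k^{-2}$.

Section 2 describes the setting and recalls the results of [12]. Section 3 contains the counterexample and the geometric criterion. Section 4 gives the matching upper and lower bounds for $\tau<2$, and Section 5 lists some remaining questions.

Norms are Euclidean, $\pi_U$ is the metric projection onto a closed convex set $U$, and $T_U(u)$ is the tangent cone. The identity matrix is $\mathcal I$. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

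## 2 Problem setting and preliminaries

Consider the problem

$$\Phi(u)=0,\qquad u\in P, \tag{1}$$

where $\Phi:\mathbb R^p\to\mathbb R^p$ and $P$ is a convex polyhedron. We place the solution of interest at $0$. Throughout, $\Phi$ is twice differentiable near $0$, and

$$\|\Phi''(u)-\Phi''(0)\|=O(\|u\|)\quad\text{as } u\in P \text{ tends to }0. \tag{2}$$

Set $A=\Phi'(0)$, $B=\Phi''(0)$ and $N=\ker A$. Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}A)^\perp$. For a point $u$, write $u=u_1+u_2$ with $u_1\in N^\perp$ and $u_2\in N$, and abbreviate

$$r=\|u\|,\qquad s=\|u_1\|,\qquad J=\Phi'(u).$$

For $u\in P$ near $0$, (2) gives $\Phi(u)=Au+\frac12B[u,u]+O(r^3)$ and $J=A+B[u]+O(r^2)$. Therefore $\Phi(u)=O(s+r^2)$, and

$$\Phi(u)=J\left(u_1+\tfrac12u_2\right)+E,\qquad E=O\big(r(s+r^2)\big). \tag{3}$$

A projected method maps $u\in P$ to

$$u^+=\pi_P(\hat u),\qquad \hat u=u+v .$$

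The *projected Newton method* uses $v=-J^{-1}\Phi(u)$. The *projected LM method* uses

$$v=-(J^\top J+\sigma\mathcal I)^{-1}J^\top\Phi(u), \tag{4}$$

which is the minimizer of $\|\Phi(u)+Jv\|^2+\sigma\|v\|^2$. Unless stated otherwise,

$$\sigma=\theta\|\Phi(u)\|^\tau,\qquad \theta>0,\ \tau>0. \tag{5}$$

A superscript $+$ marks quantities evaluated at $u^+$. An iteration that reaches a solution stays there.

Let $\bar v\in N\cap T_P(0)$ be a unit vector. The mapping $\Phi$ is *2-regular* at $0$ in the direction $\bar v$ if the linear map $\Pi B[\bar v,\cdot]:N\to(\operatorname{im}A)^\perp$ is onto. The two spaces have equal dimension, so this map is then invertible. Define

$$K_{\varepsilon,\delta}=\{u\mid \|u\|\le\varepsilon,\ \|u-\|u\|\bar v\|\le\delta\|u\|\}.$$

On this set, $s\le\delta r$.

We say that a method is *attracted to $0$ along $\bar v$* if, for all $\hat\varepsilon,\hat\delta>0$, there are $\varepsilon,\delta>0$ with the following property. From every nonzero $u^0\in P\cap K_{\varepsilon,\delta}$, the method generates a sequence in $K_{\hat\varepsilon,\hat\delta}\setminus\{0\}$ with $\|u^{k+1}\|/\|u^k\|\to1/2$.

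For polyhedral $P$, the results of [12, Theorem 3.1, Corollaries 4.1 and 4.2] give the following. Let $\Phi$ be 2-regular in the direction $\bar v$. Suppose that

$$N\cap K_{\varepsilon,\delta}\subset P\quad\text{or}\quad P\cap K_{\varepsilon,\delta}\subset N\qquad\text{for some }\varepsilon,\delta>0, \tag{6}$$

or that

$$N\cap P\subset\operatorname{span}\{\bar v\}. \tag{7}$$

Then the constrained Gauss–Newton method, the constrained LM method with $\tau\ge2$, and the LP-Newton method are attracted to $0$ along $\bar v$. We use this result only for comparison.

## 3 Projected Newton method and weak regularization

One family of problems supplies both the divergence result of this section and the lower bound of the next.

**Example 3.1** Let $p=3$, $u=(x,y,z)$ and $\kappa>0$. Set

$$P=\{u\mid x\ge|z|,\ y\ge0\},\qquad \Phi(u)=\left(x,\ \tfrac\kappa2\ell_1^2,\ \tfrac\kappa2\ell_2^2\right),$$

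where

$$\ell_1=2x+y-z,\qquad \ell_2=9x+y .$$

Put $a=(x+z)/2$ and $b=(x-z)/2$. Then $(\sqrt2a,\sqrt2b,y)$ are orthonormal coordinates in which $P=\mathbb R^3_+$. Thus $\pi_P$ replaces each of $a,b,y$ by its positive part.

On $P$ we have $x+y\le\ell_1\le\ell_2\le9(x+y)$ and $x+y\asymp r$. Hence $0$ is the only solution of (1), and $J$ is invertible on $P\setminus\{0\}$.

Here $N=\{x=0\}$. For $\bar v=(0,1,0)$ we have $\Pi B[\bar v,(0,y,z)]=\kappa(0,y-z,y)$. So $\Phi$ is 2-regular in the direction $\bar v$, and (7) holds. All the constrained methods listed above are therefore attracted to $0$ along $\bar v$.

We next compute the LM step at $u\in P\setminus\{0\}$ for an arbitrary $\sigma>0$. Write $\hat u=(\hat x,\hat y,\hat z)$, and set

$$\nu_i=\frac{\sigma}{\kappa^2\ell_i^2},\qquad \lambda_i=\frac{\ell_i/2+\ell_i(v)}{\nu_i},\qquad \nu=\nu_2 ,$$

where $\ell_i(v)$ is the linear form evaluated at $v$. Note that $\nu\le\nu_1\le81\nu$. The optimality conditions for $v$ read

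$$\hat x=\frac{\sigma}{1+\sigma}(x-2\lambda_1-9\lambda_2),\qquad \hat y=y-\lambda_1-\lambda_2,\qquad \hat z=z+\lambda_1. \tag{8}$$

Substituting these into the definition of $\lambda_i$ gives

$$\begin{aligned}(2+\nu_1)\lambda_1+\lambda_2&=\tfrac12(y-2x-z)+2\hat x,\\ \lambda_1+(1+\nu)\lambda_2&=\tfrac12(y-9x)+9\hat x .\end{aligned} \tag{9}$$

The matrix of this system is symmetric, with smallest eigenvalue at least $(1+\nu)/3$. Its determinant is

$$\Delta=1+\nu_1+2\nu+\nu_1\nu\le1+83\nu+81\nu^2 .$$

For small $\sigma$, it follows from (8) and (9) that

$$|\lambda_1|+|\lambda_2|\le\frac{Cr}{1+\nu},\qquad |\hat x|\le C\sigma r\le C\nu r^3 . \tag{10}$$

Solving (9) for $\lambda_1$ and using (10), we obtain

$$\Delta\lambda_1=\tfrac12(7x-z)+\tfrac\nu2\big(y-2x-z+o(r)\big)\qquad\text{as } r,\sigma\to0. \tag{11}$$

**Theorem 3.1** *The following hold in Example 3.1.*

*(a) From every $u^0\in P$ outside the ray $\mathbb R_+\bar v$, the projected Newton iterates are well defined and $\|u^k\|\to\infty$.*

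*(b) Let $\sigma=\sigma(u)$ be any rule that is positive on $P\setminus\{0\}$ and satisfies $\sigma(u)\le\kappa^2\|\Phi(u)\|^2$ for $u\in P$ near $0$. Then no projected LM sequence started in $P\setminus\{0\}$ converges to $0$.*

Part (b) covers rule (5) when $\tau>2$, and also when $\tau=2$ and $\theta\le\kappa^2$.

*Proof* (a) The Newton step annihilates $x$ and halves both $\ell_1$ and $\ell_2$. Hence $\hat x=0$ and $\hat z=(7x+z)/2$. After projection,

$$x^+=\tfrac14(7x+z)\ge\tfrac32x .$$

Points of $P$ outside the ray have $x>0$, which proves (a).

(b) We first show that $u\ne0$ implies $u^+\ne0$. If $u^+=0$, then $\hat u\in-P$, so $\hat x\le0$ and $\ell_i(\hat u)\le0$. Consequently

$$\langle\Phi(u)+Jv,Jv\rangle=\hat x(\hat x-x)+\kappa^2\sum_{i=1}^2\ell_i^2\left(\ell_i(\hat u)-\tfrac12\ell_i\right)\big(\ell_i(\hat u)-\ell_i\big)>0 .$$

But by (4) the left-hand side equals $-\sigma\|v\|^2$, a contradiction.

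Now let $u\in P\setminus\{0\}$ be close to $0$. The bound on $\sigma$ gives $\nu_i\le x^2/\ell_i^2+O(r^2)$. Thus $\nu_1\le1+o(1)$ and $\nu\le1/81+o(1)$, and we may assume that $\nu\le1/80$ and $\Delta\le2.1$. Bounding the term $o(r)$ in (11) by $(x+y)/2$, we get

$$\Delta\lambda_1\ge\tfrac12(7x-z)-\tfrac1{40}x+\tfrac14\nu y .$$

The right-hand side is positive. Dividing by $2.1$ and adding $z$ yields

$$\hat z\ge\tfrac34(x+z)+\tfrac45x+\tfrac19\nu y .$$

By (10) we may also assume that $|\hat x|\le x/10+\nu y/20$. Hence $\hat z>|\hat x|$, and

$$x^+=z^+=\tfrac12(\hat x+\hat z)\ge\tfrac38(x+z)+\tfrac7{20}x+\tfrac1{40}\nu y>0 .$$

If a sequence converged to $0$, we would therefore have $x_k=z_k>0$ for all large $k$. The last inequality would then give $x_{k+1}\ge1.1x_k$, which is impossible. ∎

We now identify the geometries in which attraction can be lost. Set

$$T=T_P(0)+\operatorname{span}\{\bar v\}.$$

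This cone is described by those inequalities defining $P$ that are active along $\bar v$. Hence $P\subset T$, and $P$ coincides with $T$ within $K_{\varepsilon,\delta}$ for small $\varepsilon$ and $\delta$.

The estimates for the unprojected step in the next lemma are of the kind used in [8, 11]. We include the short proof.

**Lemma 3.1** *Let $\Phi$ be 2-regular at $0$ in the direction $\bar v$. Consider the projected Newton method, or the projected LM method with (5) and $\tau\ge2$. There are $\varepsilon_0,\delta_0>0$ such that, for nonzero $u\in P\cap K_{\varepsilon_0,\delta_0}$, the matrix $J$ is invertible, $\Phi(u)\ne0$, $u^+=\pi_T(\hat u)$, $r/3\le r^+\le2r/3$, and*

$$u^+=\tfrac12u+O(s+r^2),\qquad \hat u_1=O(r^2),\qquad \hat u=u-J^{-1}\Phi(u)+O\big((s+r^2)^2/r\big). \tag{12}$$

*Proof* Suppose that $Jw=f$. Since $J=A+O(r)$, we have $\|w_1\|\le C(\|f\|+r\|w\|)$. Applying $\Pi$ to the equation gives

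$$\Pi f=r\Pi B[\bar v,w_2]+O\big(r\|w_1\|+r(\delta_0+r)\|w\|\big).$$

By 2-regularity, these two relations imply $\|w\|\le C\|f\|/r$ when $\varepsilon_0$ and $\delta_0$ are small. Thus $\|J^{-1}\|\le C/r$.

By (3), the Newton step $v^N$ satisfies $u+v^N=u/2+O(s+r^2)$. In particular $v^N\neq0$, so $\Phi(u)\ne0$. For the LM step,

$$v-v^N=-\sigma(J^\top J+\sigma\mathcal I)^{-1}v^N=O(\sigma/r)=O\big((s+r^2)^2/r\big).$$

This proves the last estimate in (12), and shows that $\hat u=u/2+O(s+r^2)$ for both methods.

Next, $\|\Phi(u)+Jv\|\le\sqrt\sigma\|v^N\|=O(r^2)$, with $\sigma=0$ for the Newton step. Also $\Phi(u)+Jv=A\hat u+O(r^2)$. Hence $\hat u_1=O(r^2)$.

Finally, $u/2\in T$, so $\|\pi_T(\hat u)-u/2\|\le\|\hat u-u/2\|$. For small $\varepsilon_0$ and $\delta_0$, the point $\pi_T(\hat u)$ thus lies where $T$ and $P$ coincide. It is therefore equal to $\pi_P(\hat u)$, and the remaining claims follow. ∎

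**Theorem 3.2** *Fix a polyhedron $P\ni0$, a subspace $N$, and a unit vector $\bar v\in N\cap T_P(0)$. Fix also one of the methods in Lemma 3.1. The following are equivalent.*

*(a) $\pi_T(N)\subset N$.*

*(b) The method is attracted to $0$ along $\bar v$ for every $\Phi$ that satisfies (2), has $\Phi(0)=0$ and $\ker\Phi'(0)=N$, and is 2-regular at $0$ in the direction $\bar v$.*

*If (a) fails, then (b) fails for a quadratic mapping $\Phi$.*

*Proof* Assume (a). By Lemma 3.1, $u^+=\pi_T(\hat u_2)+O(r^2)$, and $\pi_T(\hat u_2)\in N$. Hence $s^+=O(r^2)$, so $s^+/r^+=O(r)$. By (12), one step moves the direction $u/\|u\|$ by $O(s/r+r)$.

Start in $P\cap K_{\varepsilon,\delta}$. While the iterates remain in $K_{\varepsilon_0,\delta_0}$, their norms decrease geometrically, so the total movement of the direction is $O(\delta+\varepsilon)$. By induction, for small $\varepsilon$ and $\delta$ they remain in $K_{\varepsilon_0,\delta_0}\cap K_{\hat\varepsilon,\hat\delta}$. Since $s_k/r_k\to0$, (12) gives $r_{k+1}/r_k\to1/2$. This proves (b).

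Now suppose that (a) fails. Let $u'$ denote the component of $u$ orthogonal to $\bar v$. Since $T$ contains $\operatorname{span}\{\bar v\}$, the projection $\pi_T$ preserves the component along $\bar v$, and $(\pi_Tu)'=\pi_T(u')$. Hence there is $n\in N$, orthogonal to $\bar v$, with $w=\pi_T(n)\notin N$. Define

$$\varphi(u)=\frac{\langle w_1,u\rangle}{\|w_1\|^2},\qquad m=2\|w\|,\qquad \Lambda=2+\frac{2m}{\|w_1\|},$$

and

$$Lu=u_2+2\Lambda\varphi(u)n,\qquad \Phi(u)=u_1+\langle\bar v,u\rangle Lu .$$

Then $\varphi(w)=1$, $\varphi$ vanishes on $N$, and $L$ is a linear projector onto $N$. We have $\ker\Phi'(0)=N$, and $B[\bar v,q]=q+\langle\bar v,q\rangle\bar v$ for $q\in N$. So $\Phi$ is 2-regular in the direction $\bar v$. Substitution shows that $u+v^N=Lu/2$.

Consider a nonzero $u\in P\cap K_{\varepsilon_0,\delta_0}$ such that

$$\|u'\|\le m\varphi(u),\qquad r^2\le\varphi(u). \tag{13}$$

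Then $(s+r^2)^2/r\le(\delta_0+\varepsilon_0)(m+1)\varphi(u)$. After decreasing $\varepsilon_0$ and $\delta_0$, the last estimate in (12) gives

$$\|\hat u'-\Lambda\varphi(u)n\|\le\tfrac12\|u'\|+\tfrac12m\varphi(u)\le m\varphi(u).$$

Since $\pi_T$ is nonexpansive and positively homogeneous, $\|(u^+)'-\Lambda\varphi(u)w\|\le m\varphi(u)$. By the choice of $\Lambda$,

$$\varphi(u^+)\ge\left(\tfrac12\Lambda+1\right)\varphi(u),\qquad \|(u^+)'\|\le m\left(\tfrac12\Lambda+1\right)\varphi(u).$$

Thus $u^+$ again satisfies (13), and $\varphi$ at least doubles. Every sequence started at such a point must leave $K_{\varepsilon_0,\delta_0}$.

Every set $P\cap K_{\varepsilon,\delta}$ contains such points, namely $t(\bar v+\eta w)$ with $0<t\ll\eta\ll1$. Hence (b) fails. ∎

**Remark 3.1** The two conditions in (6) imply $N\subset T$ and $T\subset N$, respectively, and each implies (a). In these cases the conclusions of [12] do extend to the projected methods of Lemma 3.1.

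Under (7), on the other hand, $N\cap T=\operatorname{span}\{\bar v\}$. Condition (a) then requires $\pi_T(\pm n)=0$ for every $n\in N$ orthogonal to $\bar v$, that is, $n\perp T$. Consequently, (a) fails *whenever* (7) holds, $\dim N\ge2$, and $P$ has nonempty interior.

## 4 Projected Levenberg–Marquardt method with stronger regularization

We now show that larger values of $\sigma$ restore convergence, and we find the exact cost. Let $Z=N\cap T_P(0)$, and assume that

$$\Pi B[v,v]\ne0\qquad\text{for all } v\in Z\setminus\{0\}. \tag{14}$$

This condition follows from (7) together with 2-regularity in the direction $\bar v$. Set $D(u)=\operatorname{dist}(u,Z)$ and

$$\mu=\frac{r^2}{\sqrt{\sigma+r^2}},\qquad \omega=\frac{\mu^2}{r}=\frac{r^3}{\sigma+r^2}.$$

The first estimate below starts from an inequality familiar from the analysis of LM regularization [9]. The second is a perturbed form of the linear convergence of alternating projections [2].

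**Proposition 4.1** *Assume (14). There are constants $\Theta\ge1$, $\rho\in(0,1)$ and $c_0,C_0,\bar r,\bar\sigma>0$ with the following property. If $u\in P$, $0<r\le\bar r$, and $\Theta\|\Phi(u)\|^2\le\sigma\le\bar\sigma$, then the projected LM step satisfies*

$$\|u^+\|^2\le r^2-c_0(s^2+\mu^2), \tag{15}$$

$$D(u^+)\le\rho D(u)+C_0(\omega+r^2). \tag{16}$$

*Proof* We take $\bar r,\bar\sigma\le1$. The generic constants in this proof do not depend on $\sigma$ or on $\Theta\ge1$.

By (14), homogeneity and compactness,

$$\|\Pi B[u,u]\|+rs\ge cr^2\qquad\text{on }T_P(0). \tag{17}$$

For small $r$, this gives $r^2\le C(\|\Phi(u)\|+rs)$. Also $s\le C(\|\Phi(u)\|+r^2)$. Together these imply

$$\|\Phi(u)\|\asymp s+r^2 . \tag{18}$$

In particular $\sigma>0$, and the remainder in (3) satisfies

$$\|E\|\le Cr(s+r^2)\le Cr\sqrt{\sigma/\Theta}. \tag{19}$$

Set

$$G=J^\top J+\sigma\mathcal I,\qquad S=(JJ^\top+\sigma\mathcal I)^{-1},\qquad H=J^\top SJ=\mathcal I-\sigma G^{-1}.$$

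We use the standard facts $G^{-1}J^\top=J^\top S$, $\|J^\top S\|\le\sigma^{-1/2}$, $\|\sigma S\|\le1$ and $0\preceq H\preceq\mathcal I$. Write $\langle f,g\rangle_S=\langle f,Sg\rangle$, with associated norm $\|\cdot\|_S$. Let $f_i=Ju_i$, and note that $f_2=O(r^2)$.

*Proof of (15).* We have $v=-J^\top S\Phi(u)$ and $\|v\|\le\|\Phi(u)\|_S$. Using (3),

$$\begin{aligned}\|\hat u\|^2-r^2&\le\|\Phi(u)-Ju\|_S^2-\|Ju\|_S^2\\&=\|\tfrac12f_2-E\|_S^2-\|f_1+f_2\|_S^2\\&\le-\|f_1\|_S^2-\tfrac12\|f_2\|_S^2-2\langle f_1,f_2\rangle_S+2\|E\|_S^2 .\end{aligned} \tag{20}$$

We estimate the four terms in turn.

Since $u_1\in\operatorname{im}A^\top$, we can write $u_1=J^\top q+O(rs)$ with $\|q\|\le Cs$. Hence

$$(\mathcal I-H)u_1=\sigma J^\top Sq+O(rs)=O\big((\sqrt\sigma+r)s\big). \tag{21}$$

It follows that $\|f_1\|_S^2=\langle u_1,Hu_1\rangle\ge s^2/2$ for small $\bar r$ and $\bar\sigma$.

For any $f$, we have $J^\top\Pi f=(J-A)^\top\Pi f=O(r\|\Pi f\|)$. The Cauchy–Schwarz inequality gives

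$$\|\Pi f\|^2\le\|f\|_S\big(\|J^\top\Pi f\|^2+\sigma\|\Pi f\|^2\big)^{1/2}\le C\sqrt{\sigma+r^2}\,\|f\|_S\|\Pi f\| .$$

Moreover, $\Pi f_2=\Pi B[u,u]+O(rs+r^3)$, so (17) yields $r^2\le C(\|\Pi f_2\|+rs)$. Dividing by $\sqrt{\sigma+r^2}$, we obtain

$$\mu\le C(\|f_2\|_S+s).$$

For the cross term, use $u_1\perp u_2$ and the first equality in (21):

$$|\langle f_1,f_2\rangle_S|=|\langle(\mathcal I-H)u_1,u_2\rangle|\le|\langle q,\sigma Sf_2\rangle|+Cr^2s\le Cr^2s=C\sqrt{\sigma+r^2}\,s\mu .$$

Finally, $\|E\|_S^2\le\|E\|^2/\sigma$. If $\sigma\le r^2$, then (19) bounds this by $Cr^2/\Theta\le C\mu^2/\Theta$. If $\sigma>r^2$, the product of the two bounds in (19) gives

$$\|E\|_S^2\le C\Theta^{-1/2}(s+r^2)\,\frac{r^2}{\sqrt\sigma}\le C\Theta^{-1/2}(s+\mu)\mu .$$

Substituting these estimates into (20), we get

$$\|\hat u\|^2-r^2\le-\Big(c-C\sqrt{\sigma+r^2}-C\Theta^{-1/2}\Big)(s^2+\mu^2).$$

Choose $\Theta$ large and $\bar r,\bar\sigma$ small. Since $\|u^+\|\le\|\hat u\|$, inequality (15) follows.

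*Proof of (16).* Any vector $f$ can be written as $f=Jq+\Pi f+O(r\|f\|)$ with $\|q\|\le C\|f\|$. Applying $G^{-1}J^\top$ to each term shows that

$$\|G^{-1}J^\top\|\le C(1+r/\sigma).$$

By (3),

$$\hat u=u_2+(\mathcal I-H)u_1-e,\qquad e=G^{-1}J^\top\left(\tfrac12f_2+E\right).$$

Since $\frac12f_2+E=O(r^2)$, we have $\|e\|\le C(r^2+r^3/\sigma)$. Also $e=\frac12Hu_2+J^\top SE$, so $\|e\|\le Cr$ by (19). As $\min\{r,r^3/\sigma\}\le2\omega$, we conclude that $\|e\|\le C(\omega+r^2)$.

By Hoffman's lemma [10], there is $h\ge1$ such that $s\le D(u)\le hs$ on $T_P(0)$. Since $Z\subset N$,

$$D(u_2)^2=D(u)^2-s^2\le(1-h^{-2})D(u)^2 .$$

Combining this with (21) gives

$$D(\hat u)\le\Big(\sqrt{1-h^{-2}}+C(\sqrt\sigma+r)\Big)D(u)+C(\omega+r^2).$$

The coefficient of $D(u)$ is at most some $\rho<1$ when $\bar r$ and $\bar\sigma$ are small.

The point $\pi_Z(\hat u)$ has norm at most $r$. It therefore belongs to $P$, because $P$ and $T_P(0)$ coincide near $0$. Nonexpansiveness of $\pi_P$ now gives $D(u^+)\le D(\hat u)$, and (16) follows. ∎

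For $0<\tau<2$, define

$$\gamma=\max\left\{\frac3{1+\tau},\ 3-2\tau\right\}>1,\qquad \beta=\frac1{\gamma-1}=\begin{cases}\dfrac1{2-2\tau},&\tau\le1/2,\\[2mm]\dfrac{1+\tau}{2-\tau},&\tau\ge1/2.\end{cases}$$

Considering the two cases separately, one checks that

$$\min\{\gamma\tau,\ 2\tau\}=3-\gamma<2. \tag{22}$$

**Theorem 4.1** *Let $P$ be polyhedral, and assume (2) and (14). Consider the projected LM method with rule (5).*

*(a) If $0<\tau<2$ and $\theta>0$, there are $\varepsilon,C>0$ such that, for every $u^0\in P$ with $\|u^0\|\le\varepsilon$, the norms $\|u^k\|$ are nonincreasing and $\|u^k\|\le Ck^{-\beta}$ for all $k\ge1$.*

*(b) If $\tau=2$ and $\theta\ge\Theta$, where $\Theta$ is from Proposition 4.1, the iterates converge to $0$ Q-linearly from every $u^0\in P$ close enough to $0$.*

*Proof* In both cases, Proposition 4.1 applies at every nonzero point of $P$ in a small ball around $0$. By (15), the iterates stay in that ball.

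In case (b) we have $\sigma\le Cr^2$. Thus $\mu\ge cr$, and (15) gives the claim.

In case (a), inequality (15) yields $r-r^+\ge c_0\omega/2$. Let

$$M=\frac{C_0}{1-\rho},\qquad W=\max\{0,\ D(u)-Mr^2\}.$$

From (16),

$$W^+\le\rho W+C_0\omega+M\big(r^2-(r^+)^2\big)\le\rho W+C_1(r-r^+)$$

for some constant $C_1>0$. The function $V=r+W/(2C_1)$ therefore satisfies $V\asymp r$ and

$$V^+\le V-\tfrac12(r-r^+)-\frac{1-\rho}{2C_1}W\le V-c(\omega+W).$$

We claim that $\omega+W\ge cr^\gamma$. This is clear if $W\ge r^\gamma$. Otherwise $s\le D(u)\le r^\gamma+Mr^2$. By (18) and (22),

$$\sigma+r^2\le C(r^{\gamma\tau}+r^{2\tau}+r^2)\le Cr^{3-\gamma},$$

so $\omega\ge cr^\gamma$.

Thus $V^+\le V-cV^\gamma$. Unless the solution has been reached, convexity of $t\mapsto t^{1-\gamma}$ gives $(V^+)^{1-\gamma}\ge V^{1-\gamma}+c(\gamma-1)$. Summing over the iterations proves (a). ∎

The exponent $\beta$ cannot be improved, even for starting points in the domain used in [12].

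**Theorem 4.2** *In Example 3.1, let $\kappa>0$, $\theta>0$ and $0<\tau<2$ be arbitrary. There is $\varepsilon>0$ such that every projected LM sequence started in*

$$\mathcal K=\{u\in P\mid x\le y/4,\ 0<\|u\|\le\varepsilon\}$$

*satisfies*

$$0<\liminf_{k\to\infty}k^\beta\|u^k\|\le\limsup_{k\to\infty}k^\beta\|u^k\|<\infty .$$

*Proof* Theorem 4.1 gives the upper bound and shows that $\|u^k\|$ decreases to $0$. We prove the lower bound in four steps. On $\mathcal K$ we have

$$r\asymp y,\qquad \sigma\asymp x^\tau+y^{2\tau},\qquad \nu\asymp\sigma/y^2 . \tag{23}$$

*Step 1: one-step estimates.* Since $y-2x-z\ge y/4$ on $\mathcal K$, formula (11) gives, for small $\varepsilon$,

$$\lambda_1\ge\frac{3x}{\Delta}+\frac{c\,\nu y}{(1+\nu)^2}. \tag{24}$$

Furthermore, $\sigma(1+\nu)/\nu=\sigma+\kappa^2\ell_2^2\to0$ as $u\to0$. Hence (10) and (24) imply $\sigma(|\lambda_1|+|\lambda_2|)=o(\lambda_1)$. By (8),

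$$\hat x=\frac{\sigma}{1+\sigma}\,x+o(\lambda_1),\qquad \hat z=z+\lambda_1 .$$

Recall that $x=a+b$ and $z=a-b$, and that the projection takes positive parts of $a$ and $b$. For small $\varepsilon$ we obtain

$$b^+\le\max\{0,\ 0.6b-0.4\lambda_1\}, \tag{25}$$

$$x^+\ge0.5x+0.4\lambda_1\qquad\text{if } b=0. \tag{26}$$

Set $\nu_0=1/200$. Then $\Delta\ge2$ implies $\nu\ge\nu_0$. By (23) and (24),

$$\lambda_1\ge cy/\nu\ge cy^3/\sigma\qquad\text{if }\nu\ge\nu_0 . \tag{27}$$

*Step 2: $\mathcal K$ is invariant and $y^+\asymp y$.* From (8) and (10),

$$x^+\le|\hat x|+\tfrac12|\hat z|\le\tfrac12(x+\lambda_1)+o(y).$$

Consider any sequence of points of $\mathcal K$ that tends to $0$ and along which $x/y$ has a limit $\alpha\in[0,1/4]$.

If $\alpha>0$, then $\nu\to\infty$, because $\tau<2$. By (10), $\lambda_i=o(y)$. Thus $y^+/y\to1$ and $x^+\le y/8+o(y)$.

If $\alpha=0$, then $\nu_1/\nu\to1$, and both right-hand sides of (9) equal $y/2+o(y)$. Solving (9), we find

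$$\lambda_1=\frac{\nu}{1+3\nu+\nu^2}\,\frac y2+o(y)\le\frac y{10}+o(y),$$

$$\lambda_1+\lambda_2=\frac{1+2\nu}{1+3\nu+\nu^2}\,\frac y2+o(y)\le\frac y2+o(y).$$

Thus $x^+\le y/20+o(y)$ and $y^+\ge y/2-o(y)$.

In both cases, eventually $x^+<y^+/4$ and $y^+\ge y/3$. By compactness of $[0,1/4]$, these inequalities hold throughout $\mathcal K$ once $\varepsilon$ is small. Since also $y^+\le r^+\le r$, the claim follows.

*Step 3: $b_k=0$ for all large $k$.* By (25), once $b$ vanishes it stays zero. Suppose that $b_k>0$ for all $k$. Then (25) gives $b_k\le0.6^kb_0$, and $\lambda_1\le1.5b\le1.5x$ at every iteration. By (24), this forces $\Delta\ge2$, so (27) applies at every iteration. We draw two conclusions.

First, $y_k^3\le C\lambda_1\le Cb_k$, so $y_k$ tends to $0$ at least geometrically.

Second, $x\ge cy/\nu$. Together with $\nu\ge cx^\tau/y^2$, this gives $\nu^{1+\tau}\ge cy^{\tau-2}\to\infty$. By (8) and (10), $y_{k+1}/y_k\to1$.

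These conclusions contradict each other.

*Step 4: the rate.* From now on $b=0$. If $\Delta\le2$, then (24) and (26) give $x^+>0$ and $x^+\ge1.1x$. Since $x_k\to0$, this cannot hold for all large $k$. Hence $\nu\ge\nu_0$ at infinitely many iterations.

At any such iteration, (26) and (27) give

$$x^+\ge c(x+y^3/\sigma)\ge cy^\gamma .$$

The last inequality is clear if $x\ge y^\gamma$. If $x<y^\gamma$, it holds because $\sigma\le Cy^{3-\gamma}$ by (22) and (23).

Using $y^+\asymp y$, (22) and (23) once more, we get

$$\sigma^+\ge c(y^{\gamma\tau}+y^{2\tau})\ge cy^{3-\gamma},\qquad\text{and so}\qquad \nu^+\ge c(y^+)^{1-\gamma}.$$

For large $k$, this lower bound exceeds $\nu_0$, so the argument repeats. By induction, $\nu\ge cy^{1-\gamma}$ at all sufficiently late iterations. Then (8) and (10) yield

$$y_{k+1}\ge y_k-Cy_k^\gamma .$$

Consequently $y_{k+1}^{1-\gamma}\le y_k^{1-\gamma}+C$ for large $k$, and therefore $y_k\ge ck^{-\beta}$. ∎

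The set $\mathcal K$ contains $(P\cap K_{\varepsilon,\delta})\setminus\{0\}$ for small $\delta$. Theorems 3.1 and 4.2 thus combine to give the following.

**Corollary 4.1** *Let $\theta>0$ and $\tau>0$ be arbitrary, and take $\kappa\ge\sqrt\theta$ in Example 3.1. There are $\varepsilon,\delta>0$ such that no projected LM sequence with rule (5), started at a nonzero point of $P\cap K_{\varepsilon,\delta}$, converges R-linearly to the unique solution of (1).*

**Remark 4.1** The proof explains the exponent for $1/2<\tau<2$. A step has length of order $r^3/\sigma$ within $N$, and the projection converts a fixed fraction of it into distance from $N$. That distance dominates the residual and so determines the next value of $\sigma$. The balance $s\asymp r^3/s^\tau$ gives steps of length $r^{3/(1+\tau)}$.

## 5 Concluding remarks

Along a feasible null direction on the boundary of a polyhedron, it matters whether the constraints are kept in the subproblem. The attraction results of [12] carry over to the projected Newton method and the projected LM method with $\tau\ge2$, for all 2-regular mappings, exactly when $\pi_T(N)\subset N$. Otherwise the solution can repel these methods, even when it is the only solution. Under (14), exponents $\tau<2$ restore convergence, and its worst-case order is exactly $k^{-\beta}$.

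Our lower bounds concern unit steps, and Corollary 4.1 concerns fixed $\theta$ and $\tau$. Theorem 4.1(b) suggests that an adaptive choice of $\theta$, with $\tau=2$, might recover linear convergence without knowledge of the problem. We have not proved this. We also do not know whether the order $k^{-\beta}$ is attained by typical problems satisfying (7), or what replaces it for nonpolyhedral sets.
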